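# Distributed Interval-Exchange Observers for LTI Systems under Locally Decouplable Attacks: The Optimal Rate and the Lag Needed for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best convergence rate of distributed observers whose only messages are guaranteed intervals on coordinates of present or past states and attacks. The plant is a bounded-error linear time-invariant (LTI) system. Agents communicate once per step over a fixed directed graph, and each satisfies the local rank condition of Khajenejad, Brown and Martínez. We prove that the infimum of the achievable rates is $\max_r r\theta_r$. Here $r$ ranges over the moduli of the agents' invariant zeros, and $\theta_r$ is the contraction factor of a static problem that involves only the zeros of modulus $r$. The lower bound allows unlimited memory and computation. It is approached by a constant-gain min–max observer on a finite window, in the original coordinates. In particular, a stable observer exists on any strongly connected graph if no modulus $r\ge1$ is shared by all agents. For semisimple unstable zeros with separated moduli, we also give asymptotically matching worst-case bounds on how far into the past the messages must reach.

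## I. Introduction

A sensor network that monitors a safety-critical plant needs hard bounds on the state, and these bounds must survive false data injected into actuators and sensors. Intervals are a convenient way to communicate such bounds. They are merged by taking maxima and minima, and merging the same information twice does no harm.

Khajenejad, Brown and Martínez [1] built an observer on this idea. Each agent eliminates the attack from its own model, propagates a box, and intersects it with the boxes of its neighbors. The boxes stay in the original coordinates, because a change of coordinates at every exchange causes wrapping [1, Remark 2]. Stability is obtained under *collective positive detectability over neighborhoods* (CPDN), which asks for a contractive row for every coordinate in every neighborhood. The attack-free predecessor [2] and the nonlinear sequel [3] analyze this recursion through a lower spectral radius, and [3] optimizes its gains by mixed-integer programming. When the recursion fails, these results do not say whether another use of intervals could succeed.

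Other lines of work use richer messages. Without unknown inputs, collective detectability of each source component characterizes the existence of point observers [4], [5]. It also keeps the intersection of exact feasible sets bounded [6]. Distributed point observers with unknown inputs are designed in [7], [8]. For a single agent, the obstructions are a rank condition and the unstable invariant zeros [9]. We know of no corresponding characterization for interval messages.

*Contributions.* We keep the plant, the local rank condition and the coordinates of [1], with one communication round per step. We allow an interval to refer to a past instant.

1. For every directed graph we find the exact infimum $\varrho_*$ of the rates of all interval-exchange algorithms (Theorem 1). The sufficient condition CPDN is thus replaced by $\varrho_*<1$, which is necessary and sufficient for the whole class.
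2. Only moduli shared by all agents of a source component can obstruct stability. So if $(A,G)$ is stabilizable and each source component has at least two agents, generic sensors with at least as many outputs per agent as attack channels suffice (Corollary 1).
3. Suppose the graph is strongly connected with diameter $h$, and the unstable zeros have $J$ moduli, none shared by all agents. Let these be at most $R$, with logarithmic gap $\delta$ and modal condition number $\kappa$. Then the worst-case lag needed for stability is $(2+o(1))(J-1)\delta^{-1}\ln(\kappa R^h)$, in the regime stated after Theorem 2.

Several tools are classical. Forward and backward propagation of sets is standard in constraint propagation [10], and running unstable zero dynamics backward is the basis of stable inversion [11]. We also use a Collatz–Wielandt argument [12] and the Hahn–Banach construction of linear estimators [13]. Our window weights imitate the Newton-polygon separation of roots by modulus.

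## II. Preliminaries

*Notation.* Absolute values, inequalities, maxima and minima of vectors and matrices are entrywise. We write $M^+=\max(M,0)$ and $M^-=M^+-M$. The norm $\|\cdot\|$ is the $\infty$-norm, and $\mathbf 1$ is the all-ones vector.

**Proposition 1** ([14, Lemma 1]). *If $\underline x\le x\le\overline x$, then $M^+\underline x-M^-\overline x\le Mx\le M^+\overline x-M^-\underline x$.*

The resulting box has width $|M|(\overline x-\underline x)$.

*Graph-theoretic Notions.* The agents $1,\dots,N$ are the nodes of a fixed directed graph. Agent $i$ hears the agents in $\mathcal N_i$, and $i\in\mathcal N_i$. A *source component* is a strongly connected component that hears no outside agent.

## III. Problem Formulation

***System Assumptions.*** As in [1], the plant is
$$x_{k+1}=Ax_k+Bw_k+Gd_k,\qquad y^i_k=C^ix_k+D^iv^i_k+H^id_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $d_k\in\mathbb R^p$. Put $\xi_k=(x_k,d_k)$, and let $\xi_{k,s}$ be its $s$th coordinate.

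The initial state lies in a known box with nonempty interior and largest width $\Delta_0$. The noises lie in known boxes of largest width $\Delta_\eta$. We center all boxes at zero by subtracting the trajectory generated by their midpoints. The process noise is *nondegenerate* if the possible values of $Bw_k$ form a neighborhood of zero. The *zero run* has zero initial state, noise and attack.

***Unknown Input Signal Assumptions.*** The attack $d_k$ is arbitrary. The case $p=0$ is allowed.

**Assumption 1 (Local Decoupling).** For every $i$, if $H^id=0$ and $C^iGd\in\operatorname{im}H^i$, then $d=0$.

This is [1, Assumption 1], stated without the singular value decomposition.

**Definition 1 (Interval-Exchange Algorithm).** At step $k$, agent $i$ reads $y^i_k$ and broadcasts intervals for some coordinates $\xi_{t,s}$ with $0\le t\le k$, labeled by $(t,s)$. It then receives the broadcasts of $\mathcal N_i$ and outputs intervals for $x_k$ and, if $k\ge1$, for $d_{k-1}$.

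A sequence $\xi_0,\dots,\xi_k$ is *consistent* for agent $i$ if

- it solves (1) and reproduces $y^i_0,\dots,y^i_k$, with initial state and noises in their boxes, and
- it lies in every interval that agent $i$ has received so far.

Every interval that an agent broadcasts or outputs must contain the corresponding coordinate of all its consistent sequences. The algorithm has *lag* $L$ if all broadcasts satisfy $t\ge k-L$.

By induction the true trajectory is always consistent, so the outputs are framers. The observer of [1], with any gains, is such an algorithm with lag one.

**Remark 1.** Memory and computation are unrestricted. The consistency requirement says that a received interval is used only as a bound on its coordinate. It excludes forwarding measurements, whether openly or in the digits of an endpoint. Our lower bounds do not apply to protocols that do so.

Let $e_k$ be the largest width output at step $k$. An algorithm has *rate* $\gamma$ if there is $c$ such that, for all boxes, runs and $k$,
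$$e_k\le c\Big(\gamma^k\Delta_0+\sum_{t=0}^k\gamma^t\Delta_\eta\Big).$$
A rate below one implies input-to-state stability (ISS). Conversely, ISS requires $e_k\to0$ when $\Delta_\eta=0$.

**Problem 1.** Find the infimum of the rates of interval-exchange algorithms for (1), and the lag needed for ISS.

## IV. Optimal Distributed Interval Observers

### A. Hidden Trajectories and the Critical Rate

As in [1], [15], each agent can eliminate the attack. Appendix A gives a matrix $K^i$ such that, with $F^i=A+GK^i$ and $\bar C^i=C^i+H^iK^i$, every solution of (1) satisfies
$$d_t=K^ix_t+(\ast),\qquad x_{t+1}=F^ix_t+(\ast),\qquad \bar C^ix_t=(\ast).\tag{2}$$
Each $(\ast)$ is a fixed linear function of $y^i_t,y^i_{t+1},w_t,v^i_t,v^i_{t+1}$.

A sequence on an interval of integers is *hidden* from agent $i$ if it solves (1) with zero noise and $y^i=0$. It then satisfies (2) with $(\ast)=0$ at every instant but the last.

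Let $\mathcal Z^i$ be the space of sequences hidden on all of $\mathbb Z$. Its elements are the sequences $(x_t,K^ix_t)$, where $x_t$ is a two-sided orbit of $F^i$ in the unobservable subspace of $(\bar C^i,F^i)$. Each is determined by $x_0$ and has the form
$$x_t=\sum_\zeta\zeta^t\pi_\zeta(t),\tag{3}$$
with vector polynomials $\pi_\zeta$. The sum runs over the nonzero *invariant zeros* of agent $i$. These are the $\zeta\ne0$ at which
$$\begin{bmatrix}A-\zeta I&G\\C^i&H^i\end{bmatrix}$$
has a nontrivial kernel. Write $\xi^{(r)}$ for the part of $\xi$ with $|\zeta|=r$.

For $r>0$ and $\omega\in\mathbb R^{n+p}_{\ge0}$, define
$$\Phi^i_r(\omega)_s=\max\{|\xi_{0,s}|:\ \xi\in\mathcal Z^i,\ |\xi_t|\le r^t\omega\ \text{ for all }t\in\mathbb Z\}.$$
Thus agent $i$ can tighten the envelope $r^t\omega$ to $r^t\Phi^i_r(\omega)$. For $\omega=(\omega^1,\dots,\omega^N)$, put
$$\Psi_r(\omega)^i=\Phi^i_r\Big(\min_{i'\in\mathcal N_i}\omega^{i'}\Big).$$
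This map is monotone and positively homogeneous, and $\Psi_r(\omega)\le\omega$. It is upper semicontinuous, because the constraints are closed and bound $\xi_0$. Hence we can define
$$\theta_r=\max\{\theta\ge0:\ \Psi_r(\omega)\ge\theta\omega\ \text{ for some }\omega\ge0,\ \omega\ne0\},\qquad \varrho_*=\max_{r>0}\,r\theta_r.\tag{4}$$

We have $\theta_r\le1$. By Lemma 1 below, only zeros of modulus $r$ enter $\Phi^i_r$, so $\theta_r=0$ for all but finitely many $r$. For fixed $\theta$, the condition in (4) is a convex feasibility problem in the hidden trajectories and in $\omega$, normalized by $\mathbf 1^\top\omega=1$.

### B. Fixed-Lag Framer and its Optimality

Fix $L\ge1$ and let $X_k=(\xi_{k-L},\dots,\xi_{k-1})$. Let $Y^i_{k+1}$ stack $y^i_{k-L},\dots,y^i_{k+1}$. Let $\eta^i_{k+1}$ stack $w_{k-L},\dots,w_k$ and $v^i_{k-L},\dots,v^i_{k+1}$, with known bound $|\eta^i_{k+1}|\le\overline\eta^i$. Constant gains $(\mathtt A^i,\Gamma^i,\mathtt N^i)$ are *admissible* if every solution of (1) satisfies
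$$X_{k+1}=\mathtt A^iX_k+\Gamma^iY^i_{k+1}+\mathtt N^i\eta^i_{k+1}.\tag{5}$$
The observer applies the propagation and intersection steps of [1] to this window.

***i) Window Propagation:*** Agent $i$ computes and broadcasts
$$\begin{aligned}\underline X^{i,0}_{k+1}&=\mathtt A^{i+}\underline X^i_k-\mathtt A^{i-}\overline X^i_k+\Gamma^iY^i_{k+1}-|\mathtt N^i|\overline\eta^i,\\ \overline X^{i,0}_{k+1}&=\mathtt A^{i+}\overline X^i_k-\mathtt A^{i-}\underline X^i_k+\Gamma^iY^i_{k+1}+|\mathtt N^i|\overline\eta^i.\end{aligned}$$

***ii) Network Update:*** It sets
$$\underline X^i_{k+1}=\max_{i'\in\mathcal N_i}\underline X^{i',0}_{k+1},\qquad\overline X^i_{k+1}=\min_{i'\in\mathcal N_i}\overline X^{i',0}_{k+1}.$$

***iii) Output:*** It reads the interval for $d_k$ from the window, and bounds $x_{k+1}=Ax_k+Gd_k+Bw_k$ by Proposition 1.

For $k\le L$, each agent propagates the initial box through (2). This gives the early outputs and the first broadcast, for $X_L$, with widths $O(\Delta_0+\Delta_\eta)$. By Proposition 1, admissible gains yield an interval-exchange algorithm of lag $L$.

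**Theorem 1 (Optimal Rate).** *Let Assumption 1 hold, on any fixed directed graph.*

*(i) If $\varrho_*>0$, then every interval-exchange algorithm, even with unbounded lag, has $e_k\ge c\varrho_*^k$ on the zero run, for some $c>0$. If $\varrho_*\ge1$ and the process noise is nondegenerate, then $e_k\to\infty$ on that run.*

*(ii) For every $\gamma>\varrho_*$, there are a finite $L$ and admissible gains for which steps i)–iii) have rate $\gamma$.*

*Hence an ISS interval-exchange observer exists if and only if $\varrho_*<1$.*

The proof of (ii) gives each modulus its own long stretch of the window. On that stretch the tightening behaves like the static map $\Psi_r$. Three lemmas make this precise.

**Lemma 1 (Separation of Moduli).** *Let $\xi\in\mathcal Z^i$ and $\limsup_{t\to-\infty}r^{-t}|\xi_t|\le\omega$. Then $\xi$ has no part of modulus below $r$, and $|\xi^{(r)}_t|\le r^t\omega$ for all $t$. The same holds with $t\to+\infty$ and "above" in place of "below".*

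*Proof.* Each term of (3) is a fixed spectral projection of $x_t$, so it is $O(r^t)$ as $t\to-\infty$. Therefore $\pi_\zeta=0$ for $|\zeta|<r$, and $\pi_\zeta$ is constant for $|\zeta|=r$. The other terms are $o(r^t)$.

So $f(t)=r^{-t}\xi^{(r)}_t$ is a trigonometric polynomial with $\limsup_{t\to-\infty}|f(t)|\le\omega$. By simultaneous Diophantine approximation, there are integers $q\to\infty$ along which $f(t-q)\to f(t)$. Hence $|f(t)|\le\omega$. The other direction is symmetric. ∎

**Lemma 2 (Positive Weights).** *For every $\vartheta>\theta_r$ there is $\omega>0$ with $\Psi_r(\omega)\le\vartheta\omega$.*

*Proof.* For $0<\epsilon<1$, the monotone map
$$\omega\mapsto\min\{\mathbf 1,\max\{\epsilon\mathbf 1,\Psi_r(\omega)/\vartheta\}\}$$
has a fixed point $\omega_\epsilon\in[\epsilon\mathbf 1,\mathbf 1]$, by the Knaster–Tarski theorem. If $\|\omega_\epsilon\|<1$ for some $\epsilon$, that vector works. Otherwise take a limit point $\omega$ as $\epsilon\to0$. It has norm one, and upper semicontinuity gives $\Psi_r(\omega)\ge\vartheta\omega$. This contradicts (4). ∎

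**Lemma 3 (Contracting Window).** *Let $\gamma>\varrho_*$. There are $L$ and positive vectors $W^i_0,\dots,W^i_{L-1}$ with the following property. If $\xi$ is hidden from agent $i$ on $\{0,\dots,L+1\}$ and*
$$|\xi_t|\le\min_{i'\in\mathcal N_i}W^{i'}_t\qquad(0\le t<L),$$
*then $|\xi_{t+1}|\le\gamma W^i_t$ for $0\le t<L$.*

*Proof.* Let $r_1<\dots<r_J$ be the moduli of all nonzero zeros of all agents. Add a number $r_0>0$ that is smaller than these and than $\gamma$. Fix $\gamma'\in(\varrho_*,\gamma)$. By Lemma 2, there are $\omega_j>0$ with
$$r_j\Psi_{r_j}(\omega_j)\le\gamma'\omega_j,\qquad j=0,\dots,J.\tag{6}$$
For a positive integer $T$, put $L=(J+1)T$ and
$$b_0(t)=r_0^t,\qquad b_j(t)=b_{j-1}(t)\Big(\frac{r_j}{r_{j-1}}\Big)^{t-jT},\qquad W^i_t=\sum_{j=0}^Jb_j(t)\,\omega^i_j.$$
Thus $b_j(t)$ is a multiple of $r_j^t$, and it is the largest of these functions on $[jT,(j+1)T]$.

Suppose the property fails for arbitrarily large $T$. Along a subsequence it fails for a fixed agent $i$ and coordinate $s$, at an index $t_T$ and for a sequence $\xi^T$. We may assume that each integer $t_T-jT$, $0\le j\le J+1$, is constant or tends to $\pm\infty$. At most one of them is constant.

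Let $\beta_T=\max_jb_j(t_T)$ and $a_j=\lim b_j(t_T)/\beta_T$. The support of $a$ is $\{j_-,j_+\}$, with $j_+-j_-\in\{0,1\}$. It is $\{0\}$ if $t_T$ is constant, and $\{J\}$ if $t_T-L$ is constant.

Consider $\xi^T_{t_T+t}/\beta_T$ for $-t_T\le t\le L-t_T$. For each fixed $t$ these vectors are bounded. At the last index this follows from $x_L=F^ix_{L-1}$ and $d_L=K^ix_L$. A diagonal subsequence converges to a sequence $\xi$ on a set $I$, which is $\mathbb Z$ or a half-line and contains $0$ and $1$. The limit obeys (2) with $(\ast)=0$. For $i'\in\mathcal N_i$ and $t,t+1\in I$,
$$|\xi_t|\le\sum_ja_jr_j^t\omega^{i'}_j,\qquad\text{while}\qquad|\xi_{1,s}|\ge\gamma\sum_ja_j\omega^i_{j,s}>0.\tag{7}$$

If $I$ has a left end, then $a_0=1$ is the only nonzero coefficient. Taking $i'=i$ and $t=1$ gives $|\xi_1|\le r_0\omega^i_0$, which contradicts (7).

Otherwise $I$ is unbounded below. By the Cayley–Hamilton theorem, $x_t$ lies in the unobservable subspace of $(\bar C^i,F^i)$, so $\xi$ extends to an element of $\mathcal Z^i$. Apply Lemma 1 at $-\infty$ with $r=r_{j_-}$. If $I=\mathbb Z$, apply it also at $+\infty$ with $r=r_{j_+}$. If $I$ has a right end, then $j_-=j_+=J$ and no larger modulus exists.

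No zero has modulus strictly between consecutive $r_j$. In both cases, therefore,
$$\xi=\sum_{j\in\{j_-,j_+\}}\xi^{(r_j)},\qquad|\xi^{(r_j)}_t|\le a_jr_j^t\min_{i'\in\mathcal N_i}\omega^{i'}_j\quad(t\in\mathbb Z).$$
Shift each part by one step, and use the definition of $\Psi$ and (6):
$$|\xi_1|\le\sum_ja_jr_j\Psi_{r_j}(\omega_j)^i\le\gamma'\sum_ja_j\omega^i_j.$$
This again contradicts (7). ∎

*Proof of Theorem 1.* (i) Choose $r$, $\theta=\theta_r$ and $\omega$ as in (4), with $r\theta=\varrho_*$. For each $(i,t,s)$, shift and rescale a maximizer in the definition of $\Psi_r(\omega)^i_s$. This gives a *witness* $\xi\in\mathcal Z^i$ with
$$|\xi_u|\le r^u\omega^{i'}\quad(u\in\mathbb Z,\ i'\in\mathcal N_i),\qquad|\xi_{t,s}|\ge\theta r^t\omega^i_s.$$
Let $\phi(u)=u+1$ if $\varrho_*=1$ and the process noise is nondegenerate. Otherwise let $\phi\equiv1$. Consider the sequences
$$\pm\epsilon\,\theta^k\phi(u)\,\xi_u,\qquad0\le u\le k.\tag{8}$$
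They produce $y^i=0$ with zero sensor noise. If $\phi\equiv1$, they need no process noise. Otherwise they need $Bw_u=\pm\epsilon\theta^kx_{u+1}$ for $u<k$, whose norm is at most $\epsilon\|\omega\|$ because $r=1/\theta\ge1$. So one small $\epsilon>0$ makes the initial states and noises of all these sequences admissible.

We claim that, on the zero run, any interval for $\xi_{t,s}$ broadcast by agent $i$ at step $k$ contains $\pm\epsilon\theta^{k+1}\phi(t)r^t\omega^i_s$. Suppose this holds before step $k$. Since $\theta\le1$, the sequences (8) lie in every interval received so far. They are therefore consistent, and the claim follows at step $k$.

After multiplication by $\theta$, the sequences (8) also lie in the intervals received at step $k$. Fix $(i,s)$ with $\omega^i_s>0$. Its witness for $t=0$ has $x_0\ne0$, because $\xi_0\ne0$ and $d_0=K^ix_0$. The witness for $t=k$ then gives
$$e_k\ge2\epsilon\theta\,\phi(k)\,\varrho_*^k\,\|x_0\|.$$
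This proves both assertions.

(ii) Take $L$ and the weights from Lemma 3. Let $W^i$ stack the $W^i_t$, and put $\hat W^i=\min_{i'\in\mathcal N_i}W^{i'}$. On the subspace of sequences hidden from agent $i$ on $\{0,\dots,L+1\}$, the lemma gives
$$|\xi_{t+1,s}|\le\gamma W^i_{t,s}\max_{u<L,\ s'}\frac{|\xi_{u,s'}|}{\hat W^i_{u,s'}}\qquad(0\le t<L).$$
By the Hahn–Banach theorem, each functional $\xi_{t+1,s}$ extends from that subspace to all sequences with the same bound. The extension depends only on $\xi_0,\dots,\xi_{L-1}$. The extensions are the rows of a matrix $\mathtt A^i$ with
$$|\mathtt A^i|\hat W^i\le\gamma W^i.\tag{9}$$

The difference $X_{k+1}-\mathtt A^iX_k$ vanishes on hidden sequences. It is therefore a linear function of the expressions that define them. Along (1), these expressions are
$$x_{t+1}-Ax_t-Gd_t=Bw_t,\qquad C^ix_t+H^id_t=y^i_t-D^iv^i_t.$$
This gives admissible gains (5).

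Suppose that each agent $i$ broadcasts widths at most $\alpha_kW^i$ at step $k$. After intersection, its widths are at most $\alpha_k\hat W^i$. By (9), we can take $\alpha_{k+1}=\gamma\alpha_k+c\Delta_\eta$. Since $\alpha_L=O(\Delta_0+\Delta_\eta)$, the observer has rate $\gamma$. ∎

The critical rate often need not be computed.

**Corollary 1 (Modulus Test).**

*(a) Let Assumption 1 hold. If, for every $r\ge1$, every source component contains an agent with no zero of modulus $r$, then $\varrho_*<1$.*

*(b) Let $(A,G)$ be stabilizable, let every agent have at least $p$ outputs, and let every source component have at least two agents. Then the hypotheses of (a) hold for all sensor matrices $(C^i,H^i)_i$ outside a proper algebraic set.*

*(c) Let $p=0$. Suppose the eigenvalues of $A$ of modulus at least one have geometric multiplicity one and, up to conjugation, distinct moduli. Then $\varrho_*<1$ if and only if every source component is collectively detectable.*

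*Proof.* (a) Let $\Psi_r(\omega)\ge\theta\omega$ with $\theta>0$ and $\omega^i\ne0$. Then agent $i$ has a zero of modulus $r$, and $\omega^{i'}\ne0$ for all $i'\in\mathcal N_i$. Repeating this argument reaches an entire source component. Hence $\theta_r=0$ for $r\ge1$. For $r<1$ we have $r\theta_r<1$.

(b) Keep only the first $p$ outputs of each agent, which can only add zeros. Generically the resulting $H^i$ is invertible, so Assumption 1 holds. The zeros are then the eigenvalues of $A-G(H^i)^{-1}C^i$. Those of modulus at least one belong to its restriction $F^i_c$ to the controllable subspace of $(A,G)$.

If agents $i\ne i'$ share such a modulus $r$, then $r^2$ is an eigenvalue of both $F^i_c\otimes F^i_c$ and $F^{i'}_c\otimes F^{i'}_c$. The resultant of the two characteristic polynomials is rational in the sensor matrices. By pole placement it is not identically zero.

(c) Under detectability, each unstable eigenvector is seen by some agent of each source component. That agent has no zero of the corresponding modulus, so (a) applies. Without detectability, a nondecaying trajectory is invisible to a whole source component, and no observer is ISS. ∎

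### C. The Lag Needed for Stability

Lemma 3 gives no value for $L$. We now quantify the lag in the setting of Corollary 1(a).

**Assumption 2 (Separated Moduli).** The graph is strongly connected, with diameter $h\ge1$. The moduli of the agents' zeros that are at least one are $r_1<\dots<r_J\le R$, with $r_{j+1}\ge e^\delta r_j$ and $\delta>0$. For each $j$, some agent has no zero of modulus $r_j$. Finally, there is $\kappa\ge1$ such that every $\xi\in\mathcal Z^i$ made only of these moduli satisfies
$$\|x^{(r_j)}_t\|\le\kappa r_j^t\|x_0\|\qquad\text{for all }i,\ j\text{ and }t\in\mathbb Z.$$

Such a $\kappa$ exists exactly when these zeros are semisimple.

**Theorem 2 (Lag).**

*(i) Under Assumptions 1 and 2, there is an ISS interval-exchange observer with lag*
$$(J-1)\Big\lceil\frac2\delta\ln(4\kappa R^h)\Big\rceil+h.$$

*(ii) Let $J\ge2$ be a power of two, $m\ge1$ odd, $h\ge1$, $r\ge2$ and $\delta>0$. Let the integer $L\ge0$ satisfy*
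$$L\le\frac{2(J-1)}\delta\ln\frac{r^h}\mu,\qquad\mu=\min\Big\{1,\ 3\sqrt{\frac{\ln(3m(L+m))}m}\Big\}.\tag{10}$$
*Then there is a plant with $n=Jm$, $p=0$ and nondegenerate process noise, observed by an undirected path of $h+1$ agents, with the following properties. Assumptions 1 and 2 hold with $\kappa=\sqrt m$ and $R=re^{(J-1)\delta}$. The current measurements of the two end agents jointly determine $x_k$. Every interval-exchange algorithm of lag $L$ has $e_k\to\infty$ on the zero run.*

The bounds match, including the leading constant. Fix $r$, and let $J\delta\to0$ and $\kappa r^h\to\infty$, with $\ln\ln(J/\delta)=o(\ln(\kappa r^h))$. Along the parameters allowed in (ii), both bounds equal
$$(2+o(1))\,\frac{J-1}\delta\,\ln(\kappa R^h).$$

For a concrete case, take $m=1$, $J=n$, $r=2$ and $\delta=\ln2/(n-1)$. The matrix $A$ constructed below is then symmetric, with spectrum in $[2,4]$. Lag $2(n-1)^2h$ fails, and lag $4(n-1)^2(h+1)+h$ suffices.

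We need two further lemmas, proved in Appendices B and C. Let $U^i$ be the undetectable subspace of $(\bar C^i,F^i)$. It consists of the states of the hidden trajectories made of moduli at least one.

**Lemma 4 (Local Enclosure).** *Suppose $\sum_{u=0}^qM_u(F^i)^u$ vanishes on $U^i$. From its own measurements up to time $t+q$, agent $i$ can enclose $\sum_uM_ux_{t+u}$ in a box of width at most $c(\beta^t\Delta_0+\Delta_\eta)$, where $c$ and $\beta\in(0,1)$ do not depend on $t$.*

**Lemma 5 (Flat Powers).** *With $m$, $L$ and $\mu$ as in (10), there is a real orthogonal $m\times m$ matrix $Q$ such that all entries of $Q^q$ have magnitude at most $\mu$ for $1\le|q|\le L+m$.*

*Proof of Theorem 2(i).* Put $T=\lceil\frac2\delta\ln(4\kappa R^h)\rceil$ and $\sigma=e^{-\delta T/2}\le1/(4\kappa R^h)$. Define scalars $W_1=1$ and $W_{j+1}=(r_jr_{j+1})^{T/2}W_j$. The gap between the moduli gives
$$r_{j'}^{(j-j')T}W_{j'}\le\sigma^{|j-j'|}W_j.\tag{11}$$

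The observer works in epochs of $h$ steps. For an epoch starting at step $k$, let $t_j=k-(J-j)T$. Suppose every agent holds boxes for $x_{t_j-h}$ of width at most $\alpha W_j$, for $j=1,\dots,J$. The first epoch starts when $t_1-h=0$, with boxes obtained from (2).

For each $j$, choose an agent $i$ with no zero of modulus $r_j$. Its hidden trajectories in $U^i$ satisfy
$$x_{t_j}=\sum_{j'\ne j}x^{(r_{j'})}_{t_j}=\sum_{j'\ne j}M_{jj'}\,x_{t_{j'}-h},\qquad\|M_{jj'}\|\le\kappa R^hr_{j'}^{(j-j')T}.$$
Assumption 2 provides the maps $M_{jj'}$ on $U^i$. We extend them to $\mathbb R^n$ row by row, without increasing their norms.

By Lemma 4, the agent can enclose $x_{t_j}-\sum_{j'\ne j}M_{jj'}x_{t_{j'}-h}$ by itself. With Proposition 1 and (11), it obtains a box for $x_{t_j}$ of width at most
$$\kappa R^h\frac{2\sigma}{1-\sigma}\,\alpha W_j+c(\beta^k\Delta_0+\Delta_\eta)\le\frac23\alpha W_j+c(\beta^k\Delta_0+\Delta_\eta).$$

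These $J$ boxes are relayed to all agents during steps $k,\dots,k+h-1$, with lag at most $(J-1)T+h$. They are the boxes needed in the next epoch, so $\alpha$ obeys a stable recursion. Outputs are obtained by propagating the box for $x_{k-h}$ through (2) for fewer than $2h$ steps. The observer is therefore ISS. ∎

*Proof of Theorem 2(ii).* **The plant.** Let $f_1,\dots,f_J\in\{\pm1\}^J$ be the columns of a Hadamard matrix, and let $r_j=re^{(j-1)\delta}$. With $Q$ from Lemma 5, take $B=I$, $\|w_k\|\le1$, and
$$A=\sum_{j=1}^Jr_j\frac{f_jf_j^\top}J\otimes Q.$$
One end agent measures $(f_j^\top\otimes I)x$ for odd $j$, and the other does so for even $j$, both without noise. The remaining agents measure nothing. Since $\|f_jf_j^\top/J\|=1$ and $\|Q^t\|\le\sqrt m$, Assumption 2 holds as stated. Assumption 1 is vacuous.

**The envelopes.** Put $\lambda=\ln r$, $T=L/(J-1)$ and $\tau_j=-L+(j-1)T$. Define affine functions $\ell_j$, of slope $\ln r_j$, by
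$$\ell_1(\tau)=\lambda\tau,\qquad\ell_{j+1}(\tau)=\ell_j(\tau)+\delta\Big(\tau-\frac{\tau_j+\tau_{j+1}}2\Big).$$
Let $h_{ij}$ be the distance from agent $i$ to the agent that measures block $j$. Set
$$\ell^i_j=\ell_j+\lambda h_{ij},\qquad E^i=\max_j\ell^i_j.$$
Each $E^i$ increases with slope at least $\lambda$, and the envelopes of neighbors differ by at most $\lambda$. Hence
$$E^i(\tau)\le E^{i'}(\tau+1)\qquad(i'\in\mathcal N_i).\tag{12}$$

For each $i$ and $\tau\in[-L,0]$, some block $j$ not measured by agent $i$ satisfies
$$\ell^i_j(\tau)\ge E^i(\tau)-\ln(1/\mu).\tag{13}$$
This is immediate unless the maximum defining $E^i(\tau)$ is attained by a measured block. In that case $i$ is an end agent and $E^i(\tau)\le\max_j\ell_j(\tau)$. On $[\tau_j,\tau_{j+1}]$, the largest of $\ell_1,\dots,\ell_J$ is $\ell_j$ or $\ell_{j+1}$, and these two differ by at most $\delta T/2$. One of these two blocks is unmeasured, and its line is raised by $\lambda h$. Now (13) follows from (10), which says that $\delta T/2\le\lambda h+\ln(1/\mu)$.

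**The witnesses.** Fix $i$, a step $k$, an instant $t\in[k-L,k]$ and $b\in\{1,\dots,m\}$. Take $j$ from (13) at $\tau=t-k$, and define
$$z_u=e^{E^i(t-k)}\,r_j^{u-t}\,f_j\otimes(Q^{u-t})_{\cdot b},$$
where $(\cdot)_{\cdot b}$ denotes the $b$th column. This trajectory is hidden from agent $i$. At $u=t$, each coordinate whose second index is $b$ has magnitude $e^{E^i(t-k)}$, and the others vanish. We show that
$$\|z_u\|\le\exp E^i(\max\{u-k,-L-1\})\qquad(u\le k).\tag{14}$$

The case $u=t$ is clear. For $u\ne t$ with $u\ge k-L-m$, Lemma 5 and (13) give $\|z_u\|\le e^{\ell^i_j(u-k)}\le e^{E^i(u-k)}$. For $u<k-L-m$, we use $\mu^{-1}\le\sqrt m\le r^m$ to get
$$\|z_u\|\le\mu^{-1}e^{E^i(u-k)}\le\mu^{-1}r^{-m}e^{E^i(-L-1)}\le e^{E^i(-L-1)}.$$

The sequences $\pm\epsilon(u+1)z_u$, $0\le u\le k$, solve (1) with $y^i=0$ and $w_u=\pm\epsilon z_{u+1}$. By (14), one small $\epsilon>0$ makes all their initial states and noises admissible.

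**The induction.** We claim that, on the zero run, any interval for a coordinate of $x_t$ broadcast by agent $i$ at step $k$ contains $\pm\epsilon(t+1)e^{E^i(t-k)}$.

Suppose this holds before step $k$. An interval about $x_u$, received from $i'$ at a step $k'<k$, has $u-k'\ge\max\{u-k+1,-L\}$. By (12) and (14), $\|z_u\|\le e^{E^{i'}(u-k')}$. So the sequences $\pm\epsilon(u+1)z_u$ are consistent, and the claim follows at step $k$.

Finally, take a witness for step $k+1$ with $t=k+1$. Truncated at time $k$, its two sequences are consistent with everything received through step $k$. Therefore
$$e_k\ge\frac{2\epsilon(k+1)\,e^{E^i(0)}}{R\sqrt m}\longrightarrow\infty.\qquad∎$$

**Remark 2.** Faster communication does not remove the need for a lag. Suppose (10) holds with $r^h$ replaced by $1$, and set all $h_{ij}=0$ in the proof. The envelopes then coincide, and (14) also covers intervals received at $k'=k$. So the same plant defeats lag $L$ on the complete graph, with any finite number of rounds per step.

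## V. Examples

In each example, two agents hear each other.

*Different moduli.* Consider the scalar plant
$$x_{k+1}=d_k+w_k,\qquad y^i_k=d_k-\zeta_ix_k+v^i_k.$$
Agent $i$ has the single zero $\zeta_i$ and the model $x_{k+1}=\zeta_ix_k+y^i_k+w_k-v^i_k$. Take $\zeta_1=2$ and $\zeta_2=4$. The observer of [1] has no free gains here, and its widths grow at least as fast as $2^k$ on the zero run. Yet $\varrho_*=0$.

A stable observer is easy to write down. Agent 1 sends its interval for $x_k$, of width $a_k$. Agent 2 runs its model backward and returns an interval for $x_{k-3}$ at the next step. Agent 1 runs that interval forward to time $k+2$. This gives
$$a_{k+2}\le2^5\,4^{-3}(a_k+42\Delta_\eta)+62\Delta_\eta=\tfrac12a_k+83\Delta_\eta.$$
Each message is a single interval.

*Different zeros of equal modulus.* Keep the same plant, with $\zeta_1=2$ and $\zeta_2=-2$. Now $y^2_k-y^1_k$ equals $4x_k$ up to noise. However, $\omega^1=\omega^2=(1,2)$ is a fixed point of $\Psi_2$, so $\varrho_*=2$. Every interval-exchange algorithm diverges exponentially, whatever its lag.

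*An intermediate rate.* Let $p=0$, $A=rI_2$, $C^1=[1\ \ {-1}]$ and $C^2=[q\ \ {-1}]$, with $r>0$ and $|q|\ge1$. Every vector in the range of $\Psi_r$ has the form $\omega^1=\alpha_1(1,1)$, $\omega^2=\alpha_2(1,|q|)$. On these vectors, $\Psi_r$ acts by
$$(\alpha_1,\alpha_2)\mapsto\big(\min\{\alpha_1,\alpha_2\},\ \min\{\alpha_1/|q|,\alpha_2\}\big).$$
Hence $\theta_r=|q|^{-1/2}$. An ISS interval-exchange observer exists exactly when $|q|>r^2$, although the pooled measurements determine the state for every $q\ne1$.

## VI. Conclusion and Future Work

For LTI plants under the local rank condition of [1], with one communication round per step, the infimum of the rates achievable by exchanging coordinate intervals is $\max_rr\theta_r$. The min–max recursion of [1] approaches this limit once it is applied to a window of past states and inputs. For semisimple unstable zeros with separated moduli, the worst-case lag was determined asymptotically, with its leading constant.

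The observers here are designed offline from global data, and their noise gain is not optimized. Distributed design, the trade-off between lag and steady-state width, and agents that violate Assumption 1 are left for future work.

## Appendix

### A. Elimination of the Attack

Choose $P^i$ with $\ker P^i=\operatorname{im}H^i$. By (1),
$$\begin{bmatrix}H^i\\P^iC^iG\end{bmatrix}d_t=-\begin{bmatrix}C^i\\P^iC^iA\end{bmatrix}x_t+\begin{bmatrix}y^i_t-D^iv^i_t\\P^i(y^i_{t+1}-D^iv^i_{t+1}-C^iBw_t)\end{bmatrix}.$$
Assumption 1 says that the matrix on the left is injective. Applying a left inverse gives the first relation in (2). Substitution into (1) gives the other two.

### B. Proof of Lemma 4

The subspace $U^i$ is $F^i$-invariant and lies in $\ker\bar C^i$. The pair induced on $\mathbb R^n/U^i$ is detectable. A Luenberger observer for (2) therefore estimates $x_t$ modulo $U^i$ from $y^i_0,\dots,y^i_t$, with error at most $c(\beta^t\Delta_0+\Delta_\eta)$. This bound holds for every consistent sequence.

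By (2), $\sum_uM_ux_{t+u}$ equals $\sum_uM_u(F^i)^ux_t$ plus a fixed linear function of the measurements and noises on $[t,t+q]$. The first term depends only on $x_t$ modulo $U^i$. The second is known up to $O(\Delta_\eta)$. ∎

### C. Proof of Lemma 5

The case $\mu=1$ is trivial. Otherwise, draw $\varphi_1,\dots,\varphi_{(m-1)/2}$ independently and uniformly from $[0,2\pi)$. Let $Q$ be the real orthogonal circulant matrix with eigenvalue $1$ at frequency $0$ and eigenvalues $e^{\pm\mathrm i\varphi_a}$ at frequencies $\pm a$. Then
$$(Q^q)_{bb'}=\frac1m\Big(1+2\sum_a\cos\Big(q\varphi_a+\frac{2\pi a(b-b')}m\Big)\Big).$$
For $q\ne0$, the cosines are independent, have mean zero, and lie in $[-1,1]$. By Hoeffding's inequality, their sum exceeds $S$ in magnitude with probability at most $2e^{-S^2/m}$.

Take $S^2=m\ln(3m(L+m))$. A union bound over $1\le q\le L+m$ and the $m$ values of $b-b'$ modulo $m$ gives failure probability at most $2/3$. So for some $Q$, all these entries have magnitude at most $(1+2S)/m\le3S/m=\mu$. Negative powers are transposes of positive ones. ∎
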